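# Differentially Private Markov Chain Models That Are Unbiased at Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov chain models built from user data are used to forecast many steps ahead. A private model can have unbiased transition probabilities and still give biased forecasts. We ask whether a single differentially private Markov chain can be unbiased at every horizon, including in its stationary distribution. First, we show that this is impossible for mechanisms that randomize rows independently, and for every mechanism on two states. Next, we show that one hidden bit suffices. When the transition probabilities have a public positive lower bound, an explicit pure differentially private chain on $2n$ states has exactly unbiased forecasts and, up to a constant, the accuracy of the Laplace mechanism. Finally, we give a necessary and sufficient spectral condition for dispensing with hidden states on large databases. It holds for all lazy chains on $n\ge3$ states, and whenever all transition probabilities exceed $2/n^2$. On three states the exact threshold is $1/6$. Two additional states always suffice.

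## 1 INTRODUCTION

A curator who publishes a Markov chain model of traffic or browsing rarely knows how it will be used. One analyst forecasts two steps ahead, another computes a discounted reward, and a third needs the stationary distribution. These quantities are nonlinear in the transition matrix $P$, so mean-zero noise in $P$ biases them [Mannor et al., 2007]. Unlike noise, this bias survives averaging over many releases.

Benvenuti et al. [2026] privatize an empirical transition matrix by applying the Dirichlet mechanism to each row. They choose this mechanism because its output $\tilde P$ is stochastic and satisfies $\mathbb E[\tilde P]=P$. They then bound the damage to the chain's transient and asymptotic behavior. We ask whether that behavior can itself be unbiased:

> Is there a differentially private stochastic matrix $\tilde P$ with $\mathbb E[\tilde P^t]=P^t$ for every $t\ge1$?

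Such a model could be given to any existing simulator. Trajectories drawn from it would have exactly the right distribution at each time, once the privacy noise is averaged out.

There is an immediate difficulty. A real random variable whose first two moments are $\lambda$ and $\lambda^2$ is constant, and so hides nothing. A complex random variable can have all the moments of a constant, but a stochastic matrix must be real and nonnegative. The answer depends on how much room its eigenvalues have to move in the complex plane.

Our results are as follows:

- We rule out mechanisms with independent rows, all two-state chains, and three-state chains with an eigenvalue in $[-1,-1/2]$ (Theorem 1).
- We construct an explicit private chain with one hidden bit whose forecasts are all unbiased, and we bound their error uniformly in time (Theorem 2).
- We characterize when the original state space suffices (Theorem 3) and give simple tests for this condition (Theorem 4 and Corollary 1).
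- We show that two additional states suffice for every positive chain (Corollary 2).
- We show that, without hidden states, rare large errors are unavoidable, and that our mechanism makes them with a probability of optimal order (Theorem 5).

**Related Work** The Dirichlet mechanism used by Benvenuti et al. [2026] is due to Gohari et al. [2021]. It is already biased at $t=2$. Gupta et al. [2026] obtain near-optimal rates for privately learning a transition matrix. Their item-level estimator normalizes the absolute values of noisy counts and has no unbiasedness guarantee.

The closest work concerns debiasing by post-processing. Calmon et al. [2025] show that $f-b^2f''$ debiases $f$ under Laplace noise of scale $b$, and they also treat statistics with a known lower bound. Hillebrand et al. [2026] and Du et al. [2026] debias multivariate functions. These methods give a separate unbiased estimate of each $P^t$. The estimates need not be nonnegative, and they need not be the forecasts of any one model. To our knowledge, no earlier mechanism meets these two requirements.

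Several of our tools are borrowed. Stefanski [1989] cancels Gaussian noise with imaginary noise. Lemma 1 is a bounded analogue of that device, built on the formula of Calmon et al. The duality between Harnack inequalities and representing measures, and the use of peak functions, come from the theory of uniform algebras [Gamelin, 1969]. The eigenvalue shift in the proof of Theorem 4(c) is a form of the perturbation theorem of Guo [1997].

**Notation** Let $[n]=\{1,\dots,n\}$, and let $\mathbb S_n$ be the set of $n\times n$ stochastic matrices. We write $\mathbf 1$ for the all-ones vector, $J=\mathbf 1\mathbf 1^T/n$, $Q_i$ for row $i$ of $Q$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The imaginary unit is $\mathrm i$. Positivity and inequalities between matrices are entrywise. If $Q\mathbf 1=\mathbf 1$, the *nontrivial eigenvalues* $\lambda_2(Q),\dots,\lambda_n(Q)$ are those of the map that $Q$ induces modulo $\mathbf 1$. The Doeblin coefficient of $P$ is $\beta(P)=\sum_j\min_iP_{ij}$.

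## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Databases and Differential Privacy

We use the event-level model of Benvenuti et al. [2026], with $n\ge2$ states. A database is $\mathcal D=(D_1,\dots,D_n)$, where $D_i$ lists the destinations of $N_i$ transitions out of state $i$. The sizes $N_i$ are public, and $N=\min_iN_i$. Row $i$ of $P=P(\mathcal D)$ is the empirical distribution of $D_i$. Two databases are *adjacent* if they differ in the destination of one record.

**Definition 1** (Differential Privacy [Dwork and Roth, 2014]). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\mathbb P(\mathcal M(\mathcal D)\in T)\le e^\epsilon\,\mathbb P(\mathcal M(\mathcal D')\in T)+\delta$ for all adjacent $\mathcal D,\mathcal D'$ and measurable $T$. It is $\epsilon$-differentially private if $\delta=0$.

If $P_{ij}=0$, a nonnegative unbiased estimate of $P_{ij}$ vanishes almost surely. Pure privacy then makes it vanish on every database. Unbiasedness therefore needs a lower bound on the entries.

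**Definition 2** (Floor). A *floor* is a public positive matrix $H=(\eta_{ij})$ with row sums less than $1$. We put $\eta=\min_{i,j}\eta_{ij}$ and $K_H=\{P\in\mathbb S_n:P\ge H\}$. A database is *admissible* if $P(\mathcal D)\in K_H$.

A constant floor gives the bordered simplex of Benvenuti et al. [2026]. Our mechanisms are private on all databases and unbiased on admissible ones. Our impossibility results use privacy only between admissible databases.

### 2.2 Unbiased Forecasts

A *model* is a stochastic matrix $\tilde P$ on a fixed finite set $\mathcal X$ whose states carry public labels in $[n]$, with every label used. Let $V\in\{0,1\}^{\mathcal X\times[n]}$ record the labels. Let row $i$ of $U\in\mathbb R^{[n]\times\mathcal X}$ be uniform on the states labeled $i$. The model's $t$-step forecast is $U\tilde P^tV$.

**Definition 3** (Forecast-Unbiased Mechanism). A mechanism is *forecast-unbiased* if, on every admissible database,
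$$\mathbb E[U\tilde P^tV]=P^t\quad\text{for all }t\ge1.$$
It acts *on the original state space* if $\mathcal X=[n]$ and $U=V=I$.

By dominated convergence, such a model is unbiased for every discounted reward at every discount factor. Its long-run distribution of labels is also unbiased for the stationary distribution of $P$. One cannot ask for the law of the whole labeled trajectory to be unbiased, because one infinite simulated trajectory would then reveal $P$.

### 2.3 Problem Statements

**Problem 1.** Identify what prevents a private mechanism from being forecast-unbiased.

**Problem 2.** Construct an accurate, private, forecast-unbiased mechanism, allowing hidden states.

**Problem 3.** Determine when the original state space suffices.

**Problem 4.** Quantify the cost of using the original state space.

## 3 OBSTRUCTIONS TO UNBIASED FORECASTS

This section addresses Problem 1. Proofs of the results in the main text are in Appendix B.

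**Theorem 1** (Solution to Problem 1). *Consider a mechanism on the original state space.*

*(a) If the rows of $\tilde P$ are independent and $\mathbb E[\tilde P]=P$, then $\mathbb E[(\tilde P^2)_{ii}]-(P^2)_{ii}=\operatorname{Var}(\tilde P_{ii})$. Such a mechanism can be forecast-unbiased only by revealing the diagonal of $P$ exactly.*

*(b) Let $\mathcal D,\mathcal D'$ be adjacent and admissible, and let $\lambda$ be an eigenvalue of $P(\mathcal D)$ but not of $P(\mathcal D')$. Suppose that $n=2$, or that $n=3$ and $\lambda\in[-1,-1/2]$. Then no forecast-unbiased mechanism is $(\epsilon,\delta)$-differentially private with $\epsilon<\infty$ and $\delta<1/2$.*

For the Dirichlet mechanism with parameter $k_i$, the bias in (a) is $P_{ii}(1-P_{ii})/(k_i+1)$. When $n=2$, every change of one record moves the nontrivial eigenvalue, so (b) applies to every adjacent admissible pair.

## 4 UNBIASED FORECASTS WITH ONE HIDDEN BIT

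We solve Problem 2 by building a private complex matrix $Z$ with $\mathbb E[Z^t]=P^t$ and then encoding it in a real chain. The first ingredient is a form of noise that biases no bounded holomorphic function. Write
$$G(\ell,\gamma)=\{w\in\mathbb C:\operatorname{dist}(w,[\ell,\infty))<\gamma/4\}.$$

**Lemma 1** (Complex Laplace Noise). *Let $p\ge\ell$ and $0<b<\gamma/8$. Put $\xi=\max(p+L,\ell)$, where $L$ is Laplace with scale $b$. Given $\xi$, draw $\theta\in[0,2\pi)$ with density $(1-\cos2\theta)/(2\pi)$ if $\xi>\ell$, and with density $(1-\cos\theta)/(2\pi)$ if $\xi=\ell$. Then $W=\xi+2be^{\mathrm i\theta}$ satisfies $\mathbb E[f(W)]=f(p)$ for every bounded holomorphic $f$ on $G(\ell,\gamma)$.*

Any holomorphic normalization of the noisy rows therefore preserves unbiasedness. We use a complex extension of projection onto the simplex with a logarithmic barrier. For row floors $\eta_1,\dots,\eta_n$ with sum less than $1$, put
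$$\kappa_j=\eta_j-\gamma,\qquad g(\zeta)=\zeta-\frac{\gamma^2}{4\zeta},\qquad \varphi(y)=\frac{y+\sqrt{y^2+\gamma^2}}2 .$$

**Lemma 2** (Holomorphic Projection). *For each $w\in\prod_jG(\eta_j,\gamma)$ there is a unique $\tau$ with $|\operatorname{Im}\tau|<\gamma/2$ such that the numbers*
$$z_j=\kappa_j+\varphi\big(g(w_j-\kappa_j)-\tau\big)$$
*sum to $1$. The map $w\mapsto z$ is bounded and holomorphic, with $\operatorname{Re}z_j>\eta_j-\gamma$ and $|\operatorname{Im}z_j|<\gamma$. Moreover, $\|z-p\|\le\frac43\|w-p\|$ for every probability vector $p$ with $p_j\ge\eta_j$ for all $j$.*

**Algorithm 1: A private complex transition matrix**

**Inputs:** $\mathcal D$, $H$, $\epsilon$, and $\gamma\in(0,\eta/2]$ with $\epsilon\gamma N>16$.

1. Independently for all $i,j$, generate $W_{ij}$ as in Lemma 1, with $p=P_{ij}$, $\ell=\eta_{ij}$ and $b=b_i:=2/(\epsilon N_i)$.
2. Apply Lemma 2 to each row of $W$, using the corresponding row of $H$.

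**Output:** the resulting matrix $Z=X+\mathrm iY$, with $X$ and $Y$ real.

The usual real form of $Z$ has negative entries. We remove them with a rank-one correction that no forecast can detect.

**Theorem 2** (Solution to Problem 2). *Let $\epsilon\eta N>32$. Run Algorithm 1 with $\gamma=\eta/2$, put $\Gamma=\gamma\mathbf 1\mathbf 1^T$, and release*
$$\tilde P=\begin{pmatrix}X-\Gamma&\Gamma-Y\\ \Gamma+Y&X-\Gamma\end{pmatrix},$$
*where states $i$ and $n+i$ have label $i$. Then $\tilde P$ is a positive stochastic matrix, and the mechanism is $\epsilon$-differentially private and forecast-unbiased. On admissible databases,*
$$\mathbb E\big\|(U\tilde PV)_i-P_i\big\|^2\le\frac{36n}{(\epsilon N_i)^2},\tag{1}$$
$$\mathbb E\Big[\sup_{t\ge1}\max_i\big\|(U\tilde P^tV)_i-(P^t)_i\big\|_{TV}\Big]\le\frac{9n}{\beta(P)\,\epsilon N}.\tag{2}$$

The mechanism needs $O(n^2)$ scalar random draws and the solution of one scalar equation per row. Letting $t\to\infty$ shows that (2) also bounds the error in the stationary distribution.

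The bound (1) is $4.5$ times the mean squared error of the unprocessed Laplace mechanism. It is optimal up to a constant for $\epsilon\le1$, by the Hammersley–Chapman–Robbins argument. Indeed, suppose that the means of a statistic $T$ of an $\epsilon$-private output differ by $\Delta$ on adjacent databases. The likelihood ratio is within $e^\epsilon-1$ of $1$, so Cauchy–Schwarz gives
$$\operatorname{Var}(T)\ge\Delta^2/(e^\epsilon-1)^2.\tag{3}$$
This applies with $\Delta=1/N_i$ to each entry that an admissible neighbor can change.

## 5 UNBIASED FORECASTS ON THE ORIGINAL STATE SPACE

We now turn to Problems 3 and 4. For $P\in\mathbb S_n$, define
$$h(P)=\inf\big\{\operatorname{tr}f(P):\ f\in\mathbb R[z],\ \ \operatorname{tr}f(Q)\ge0\text{ for all }Q\in\mathbb S_n,\ \ \operatorname{tr}f(J)=1\big\}.$$
This number depends only on the eigenvalues of $P$. For $n\ge4$, let $\mathcal O$ be the set of positive matrices in $\mathbb S_n$. For $n=3$, let it consist of the positive ones with no eigenvalue in $[-1,-1/2]$. For $n=2$, let it be empty.

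**Definition 4** (Flexible Chain). A matrix $P$ is *flexible* if $P\in\mathcal O$ and $h(P)>0$.

**Theorem 3** (Solution to Problem 3, Part 1). *For every floor $H$, the following are equivalent.*

*(i) There is a constant $C$ such that, whenever $\epsilon N\ge C$, an $\epsilon$-differentially private forecast-unbiased mechanism exists on the original state space.*

*(ii) Every matrix in $K_H$ is flexible.*

*When these hold, there are $C,C',\gamma$, depending only on $H$, for which the mechanism can be chosen to output the matrix $X$ of Algorithm 1 except with probability at most $C'/(\epsilon N)^2$. It then satisfies (2) with the additional term $C'/(\epsilon N)^2$.*

Thus a rare correction removes the bias at all horizons at once, and only the spectrum decides whether such a correction exists. The next theorem shows that it exists for broad classes of chains.

**Theorem 4** (Solution to Problem 3, Part 2). *For $n\ge3$, a positive matrix $P\in\mathbb S_n$ is flexible under any one of the following conditions:*

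*(a) $P$ has a non-real eigenvalue or a repeated eigenvalue;*

*(b) $P$ has no eigenvalue in $[-1,-1/(n-1)]$;*

*(c) $\beta(P)>2/n$.*

*On the other hand, some positive matrix in $\mathbb S_4$ is not flexible.*

**Corollary 1.** *Statement (i) of Theorem 3 holds if $n\ge3$ and either $\eta>2/n^2$ or $\eta_{ii}\ge1/2$ for all $i$. For a constant floor on three states, it holds if and only if $\eta>1/6$. For a constant floor on four states, it fails when $\eta$ is small enough.*

Splitting one state into three creates a repeated eigenvalue. This removes every obstruction.

**Corollary 2.** *For every $n\ge2$ and every floor $H$, there is a constant $C$ such that an $\epsilon$-differentially private forecast-unbiased mechanism with $n+2$ states exists whenever $\epsilon N\ge C$. It satisfies (2) with an additional term $O((\epsilon N)^{-2})$.*

The correction in Theorem 3 may be far from $P$. In general this cannot be avoided, nor can it be made asymptotically rarer.

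**Theorem 5** (Solution to Problem 4). *Let $P_0\in\mathbb S_n$ satisfy $P_0>H$ and have $n$ distinct real eigenvalues. There are $r,c,N_0>0$ with the following property. If $\epsilon\le1$ and all $N_i$ equal $N\ge N_0$, then every $\epsilon$-differentially private forecast-unbiased mechanism on the original state space satisfies*
$$\mathbb P\big(\|\tilde P-P\|>r\big)\ge\frac c{(\epsilon N)^2}\qquad\text{whenever }\|P-P_0\|\le r.$$

## 6 EXAMPLES

**Three states.** Let $P=s\sigma+(1-s)J$, where $0<s<1$ and $\sigma$ is a permutation matrix. If $\sigma$ is a three-cycle, then $P$ has non-real eigenvalues and is flexible for every $s$. If $\sigma$ is a transposition, the nontrivial eigenvalues are $\pm s$, and $P$ is flexible exactly when $s<1/2$. The two chains have the same entries and the same convergence rate, so neither determines flexibility.

**Taxi zones.** Benvenuti et al. [2026] report $\epsilon=3.73$ for a model with $40$ zones. At that privacy level, Theorem 2 applies once $\eta N\ge9$, and it has $\delta=0$. A positive $40$-state chain is flexible if its rows share more than $5\%$ of their mass, or if it has one non-real eigenvalue. We have not tested these conditions on the taxi data.

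## 7 CONCLUSION

A private Markov chain can be exactly unbiased at every horizon. One hidden bit gives an explicit mechanism, and on the original state space feasibility is decided by a spectral condition. Two questions remain open. Theorem 3 and Corollary 2 use compactness and duality, so they give neither explicit constants nor an efficient sampler. We also do not know whether every positive chain is flexible when $n\ge5$. By Theorem 4, an exception must have distinct real eigenvalues, one of them at most $-1/(n-1)$, and Doeblin coefficient at most $2/n$.

## REFERENCES

A. Benvenuti, B. Fallin, C. Hawkins, B. Bialy, M. Dennis, W. Dixon, and M. Hale. Differentially private data-driven Markov chain modeling. arXiv:2602.22443, 2026.

F. Calmon, E. Du, C. Dwork, B. Finley, and G. Franguridi. Debiasing functions of private statistics in postprocessing. *FORC*, 2025. arXiv:2502.13314.

E. Du, B. Finley, and G. Franguridi. Debiasing functions of multiple private statistics in postprocessing. arXiv:2612.07928, 2026.

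C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9, 2014.

T. W. Gamelin. *Uniform Algebras*. Prentice-Hall, 1969.

P. Gohari, B. Wu, C. Hawkins, M. Hale, and U. Topcu. Differential privacy on the unit simplex via the Dirichlet mechanism. *IEEE Transactions on Information Forensics and Security*, 16, 2021.

W. Guo. Eigenvalues of nonnegative matrices. *Linear Algebra and its Applications*, 266, 1997.

D. Gupta, C. Guzmán, and E. Ullah. Differentially private learning of Markov chains: Near-optimal sample complexity for item and user level privacy. arXiv:2610.19335, 2026.

Q. Hillebrand, J. Imola, R. Pagh, and S. Sejer. Privacy by postprocessing the discrete Laplace mechanism. arXiv:2605.06502, 2026.

S. Mannor, D. Simester, P. Sun, and J. N. Tsitsiklis. Bias and variance approximation in value function estimates. *Management Science*, 53, 2007.

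L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods*, 18, 1989.

## A ADDITIONAL TECHNICAL LEMMAS

Let $\mathcal F$ be the real span of the functions $Q\mapsto(Q^t)_{ij}$, $t\ge0$, on the complex affine space $\{Q:Q\mathbf 1=\mathbf 1\}$. These functions are determined by their values on $\mathbb S_n$. Let $\mathcal F_+$ consist of those that are nonnegative on $\mathbb S_n$, and let $\mathcal F_1=\{F\in\mathcal F_+:F(J)=1\}$. This appendix proves a Harnack inequality for $\mathcal F_+$. Throughout it, $n\ge3$.

**A normal form.** Suppose $1$ is a simple eigenvalue of $Q$, with left eigenvector $\pi^T$ normalized by $\pi^T\mathbf 1=1$. Put $Q^\circ=Q-\mathbf 1\pi^T$. Then $Q^t=\mathbf 1\pi^T+(Q^\circ)^t$ for $t\ge1$, and $Q^\circ J=0$. For $F(Q)=\sum_t\operatorname{tr}(B_tQ^t)$ in $\mathcal F_1$, put
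$$w_j=F(\mathbf 1e_j^T),\qquad A(z)=\sum_{t\ge1}(I-J)B_tz^t .$$
Since $F(\mathbf 1\pi^T)$ is affine in $\pi$, we have $w\ge0$ and $\sum_jw_j=n$. Also $A(0)=0$, $\mathbf 1^TA=0$, and
$$F(Q)=\pi^Tw+\sum_{\lambda}\operatorname*{Res}_{z=\lambda}\ \operatorname{tr}\big(A(z)(zI-Q^\circ)^{-1}\big),\tag{4}$$
where $\lambda$ runs over the distinct eigenvalues of $Q^\circ$. If $Q$ is diagonalizable, an eigenbasis gives $Q^\circ=\sum_{k\ge2}\lambda_k\Pi_k$ with rank-one projections $\Pi_k$, and
$$F(Q)=\pi^Tw+\sum_{k\ge2}\operatorname{tr}\big(A(\lambda_k)\Pi_k\big).\tag{5}$$

We also use *triangular form*. Every $Q\in\mathcal O$ is block upper triangular in a real basis beginning with $\mathbf 1$, with diagonal blocks of size one or two. Small changes to the blocks after the first keep it in $\mathcal O$.

Let $\Omega$ be the set of points $z$ in the open unit disk such that the functions $A$ arising from $\mathcal F_1$ are uniformly bounded on some neighborhood of the segment $[0,z]$. It is open, star-shaped about $0$, and closed under conjugation.

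**Lemma 3** (Local Boundedness). *The nontrivial eigenvalues of every $Q\in\mathcal O$ lie in $\Omega$.*

*Proof.* We first prove a claim: if $Q\in\mathbb S_n$ is positive and diagonalizable, and its simple real nontrivial eigenvalues lie in $\Omega$, then all its nontrivial eigenvalues do.

Call $k$ *paired* if $\overline{\Pi_k}=\Pi_l$ for some $l\ne k$. Choose the eigenbasis so that every non-real or repeated eigenvalue has a paired index. For a repeated real eigenvalue, this is done by replacing two real eigenvectors $u_1,u_2$ with $u_1\pm\mathrm iu_2$.

The matrices $Q_r=\mathbf 1\pi^T+rQ^\circ$, $0\le r\le1$, are positive. Hence there are $\rho>0$ and a compact neighborhood $\mathcal N$ of $I$, among real invertible matrices fixing $\mathbf 1$, such that
$$S\big(Q_r+z\Pi_k+\bar z\,\overline{\Pi_k}\big)S^{-1}$$
is positive and stochastic for all paired $k$, $|z|\le2\rho$, $r\in[0,1]$ and $S\in\mathcal N$. By (5), the value of $F$ at this matrix is $F(SQ_rS^{-1})+2\operatorname{Re}\chi(z)$, where
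$$\chi(z)=\operatorname{tr}\big((A(r\lambda_k+z)-A(r\lambda_k))\,S\Pi_kS^{-1}\big).$$
This value is nonnegative and $\chi(0)=0$. The Borel–Carathéodory inequality gives
$$|\chi(z)|\le F(SQ_rS^{-1})\qquad(|z|\le\rho).\tag{6}$$

Next, $B\mapsto\max_{S\in\mathcal N}|\operatorname{tr}(BS\Pi_kS^{-1})|$ is a norm on the complex matrices with $\mathbf 1^TB=0$. Indeed, suppose it vanishes at $B$. The trace is rational in $S$, so it vanishes for all complex invertible $S$ fixing $\mathbf 1$. The conjugates $S\Pi_kS^{-1}$ then range over all $uv^T$ with $v^T\mathbf 1=0$ and $v^Tu=1$. Thus $v^TB=0$ whenever $v^T\mathbf 1=0$, and so $B=0$.

Put $m(r)=1+\max_{k\text{ paired}}\|A(r\lambda_k)\|$. Each unpaired eigenvalue equals a paired one or lies in $\Omega$, so (5) bounds the right side of (6) by a constant times $m(r)$. By equivalence of norms,
$$\|A(r\lambda_k+z)\|\le C\,m(r)\qquad(k\text{ paired},\ |z|\le\rho),$$
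with $C$ independent of $F$ and $r$. In particular, $m(r')\le(1+C)m(r)$ for $r\le r'\le r+\rho$. Since $m(0)=1$, the function $m$ is bounded on $[0,1]$ uniformly in $F$. The last display now proves the claim.

For $-1/(n-1)<\lambda<1$, the matrix $\lambda I+(1-\lambda)J$ is positive and has $\lambda$ as a repeated eigenvalue. So this interval lies in $\Omega$. For $n\ge4$, let $\sigma$ be a product of two disjoint transpositions and let $0<s<1$. The matrix $s\sigma+(1-s)J$ has $-s$ as a double eigenvalue, and its other nontrivial eigenvalues equal $s$. Hence $(-1,1)\subset\Omega$. This covers all real nontrivial eigenvalues of matrices in $\mathcal O$.

Finally, let $\lambda$ be a non-real eigenvalue of $Q\in\mathcal O$. Perturb the other blocks of its triangular form to make the spectrum simple, and apply the claim. ∎

Let $\mathcal O_{\mathbb C}$ be the set of complex $Q$ with $Q\mathbf 1=\mathbf 1$ whose nontrivial eigenvalues lie in $\Omega$. It is an open neighborhood of $\mathcal O$. Writing (4) as a contour integral shows that $\mathcal F_1$ is locally bounded on $\mathcal O_{\mathbb C}$. By Montel's theorem, every sequence in $\mathcal F_1$ has a subsequence along which $w$ converges and $A$ converges locally uniformly on $\Omega$. We call the resulting function (4) a *limit function*. It is holomorphic on $\mathcal O_{\mathbb C}$, nonnegative on $\mathcal O$, and equal to $1$ at $J$.

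Let $F^{\rm sym}(Q)$ be the average of $F(\sigma Q\sigma^{-1})$ over permutation matrices $\sigma$. Averaging replaces $w$ by $\mathbf 1$ and $A(z)$ by a scalar multiple of $I-J$. Therefore
$$F^{\rm sym}(Q)=\sum_{k\ge2}a(\lambda_k(Q)),\qquad a(0)=\frac1{n-1},\tag{7}$$
where $a$ is holomorphic on $\Omega$ and $a(\bar z)=\overline{a(z)}$. If $F\in\mathcal F_1$, then $a$ is a real polynomial, and $F^{\rm sym}=\operatorname{tr}f$ with $f=a-a(1)/n$. Passing to limits gives $h\le F^{\rm sym}$ on $\mathcal O$ for every limit function $F$.

**Lemma 4** (Zeros Are Spectral). *If a limit function $F$ vanishes at $P\in\mathcal O$, then $h(P)=0$.*

*Proof.* Call a real matrix $B$ a *shear* of $Q$ if $B\mathbf 1=0$ and $\operatorname{im}B\subseteq M\subseteq\ker B$ for some $Q$-invariant subspace $M$. Then $BQ^sB=0$ for all $s\ge0$, so every power of $Q+xB$ is affine in $x$. Hence $F(Q+xB)$ is affine in $x$ while $Q+xB\in\mathcal O$. By nonnegativity, if $F(Q)=0$ with $Q\in\mathcal O$, then $F(Q+B)=0$ for every sufficiently small shear $B$.

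*Step 1: If $F(Q)=0$ with $Q\in\mathcal O$, then $F$ vanishes at the semisimple part $Q_s$.* Let $R=Q-Q_s$ be the nilpotent part. Choose a decomposition $\mathbb R^n=C_1\oplus C_2\oplus\cdots$ with $\ker R^j=C_1\oplus\dots\oplus C_j$. Note that $\mathbf 1\in C_1$. For $j\ge1$, let $B_j$ equal $R$ on $C_{j+1}$ and zero on the other summands. Then $R=\sum_jB_j$. Each $B_j$ is a shear of every matrix $Q+\sum_lx_lB_l$, with $M=\ker R^j$. Successive shears give $F(Q-xR)=0$ for small real $x$. All matrices $Q-xR$ have the same spectrum, so they lie in $\mathcal O_{\mathbb C}$. Analytic continuation to $x=1$ gives $F(Q_s)=0$.

*Step 2: Conjugation.* Decompose $\mathbb R^n=\mathbb R\mathbf 1\oplus M_1\oplus\dots\oplus M_d$ into the real generalized eigenspaces of $P$, grouping conjugate eigenvalues. Choose an adapted basis $u_0=\mathbf 1,u_1,\dots,u_{n-1}$. Let $E_{pq}$ send $u_q$ to $u_p$ and the other basis vectors to zero.

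Call $T=I+xE_{pq}$ *allowed* if $q\ne0$ and $u_p,u_q$ lie in different summands. For real $x$, the matrix $TPT^{-1}-P=x(E_{pq}P-PE_{pq})$ is a shear of $P$. By induction on the length of a product $S$ of allowed matrices, $F(SPS^{-1})=0$ when its parameters are real and small. Step 1 gives
$$F(SP_sS^{-1})=0.\tag{8}$$
The left side is entire in the parameters, so (8) holds for all complex parameters.

*Step 3: Three cases.* Suppose $d\ge2$. For distinct $p,l,q$, the commutator of $I+xE_{pl}$ and $I+E_{lq}$ is $I+xE_{pq}$. The allowed matrices therefore generate all $I+xE_{pq}$ with $p\ne q$ and $q\neq0$. These generate all complex matrices of determinant $1$ fixing $\mathbf 1$. Scaling $M_1\oplus\dots\oplus M_d$ commutes with $P_s$ and adjusts the determinant freely. So (8) holds for every invertible $S$ fixing $\mathbf 1$.

Suppose $d=1$ and the nontrivial eigenvalue is real. Then $P_s$ commutes with every matrix that fixes $\mathbf 1$ and preserves $M_1$. Every invertible $S$ fixing $\mathbf 1$ is a product of allowed matrices $I+xE_{0q}$ times one such matrix. So (8) again holds for all these $S$.

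In both cases (8) holds for permutation matrices. By (7), $h(P)\le F^{\rm sym}(P)=F^{\rm sym}(P_s)=0$.

Finally, suppose $d=1$ with non-real eigenvalues $\lambda,\bar\lambda$. Let $\Pi$ be the spectral projection for $\lambda$. The $t$-th power of $P+z\Pi+\bar z\overline\Pi$ is $\mathbf 1\pi^T+2\operatorname{Re}((P+zI)^t\Pi)$, so $F$ is harmonic in $z$ on this family. It is nonnegative and vanishes at $z=0$, so it vanishes near $0$. By Step 1 and (5),
$$\pi^Tw+2\operatorname{Re}\operatorname{tr}(A(\zeta)\Pi)=0$$
for $\zeta$ near $\lambda$, and hence throughout the connected set $\Omega$. At $\zeta=0$ this says $\pi^Tw=0$. That is impossible, since $\pi>0$, $w\ge0$ and $w\ne0$. ∎

**Lemma 5** (Harnack Inequality). *The flexible matrices form an open subset of $\mathbb S_n$. For every compact set $K$ of flexible matrices, there are $\rho,C_1>0$ such that*
$$|F(Q)|\le C_1F(X)$$
*for all $F\in\mathcal F_+$, $X\in K$, and complex $Q$ with $Q\mathbf 1=\mathbf 1$ and $\|Q-X\|\le2\rho$.*

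*Proof.* The family $\mathcal F_1$ is locally bounded on $\mathcal O_{\mathbb C}$, hence locally equicontinuous. Thus $h_1=\inf_{F\in\mathcal F_1}F$ is continuous on $\mathcal O$. Clearly $0\le h_1\le h$. If $h_1(P)=0$, a limit function vanishes at $P$, and Lemma 4 gives $h(P)=0$. The flexible set is therefore the open set $\{P\in\mathcal O:h_1(P)>0\}$.

On $K$, the function $h_1$ has a positive minimum, while $\mathcal F_1$ is uniformly bounded on a complex neighborhood of $K$. This proves the inequality on $\mathcal F_1$. For $F\in\mathcal F_+$, apply it to $(F+s)/(F(J)+s)$, clear the denominator, and let $s\downarrow0$. ∎

## B OMITTED PROOFS

### B.1 Proof of Theorem 1

For (a), expand $(\tilde P^2)_{ii}=\tilde P_{ii}^2+\sum_{j\ne i}\tilde P_{ij}\tilde P_{ji}$ and use independence.

For (b), put $\Theta=[-1,1]$ if $n=2$. If $n=3$, put
$$\Theta=[-1,-\tfrac12]\cup\{z:|z|\le1,\ \operatorname{Re}z\ge-\tfrac12\}.$$
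Every eigenvalue of a matrix in $\mathbb S_n$ lies in $\Theta$. For $n=3$ this holds because a non-real pair $z,\bar z$ gives trace $1+2\operatorname{Re}z\ge0$. Define on $\Theta$
$$\phi_k(z)=\begin{cases}(1+k(z-\lambda))^{-1},&\operatorname{Re}z\ge\lambda,\\ (1+k(\lambda-z))^{-1},&z\in[-1,\lambda).\end{cases}\tag{9}$$
This function is continuous on $\Theta$ and holomorphic in its interior, and $\mathbb C\setminus\Theta$ is connected. By Mergelyan's theorem it is a uniform limit of polynomials. Writing $\operatorname{tr}\phi_k$ for its sum over the eigenvalues, forecast-unbiasedness gives $\mathbb E[\operatorname{tr}\phi_k(\tilde P)]=\operatorname{tr}\phi_k(P)$.

We have $|\phi_k|\le1$ and $\operatorname{Re}\phi_k\ge0$, and $\phi_k$ converges to the indicator of $\{\lambda\}$. So the expected multiplicity of $\lambda$ in $\tilde P$ equals its multiplicity in $P$. Since $\lambda\ne1$, this multiplicity never exceeds $2$. The event that $\lambda$ is an eigenvalue of $\tilde P$ thus has probability at least $1/2$ under $\mathcal D$, and probability $0$ under $\mathcal D'$. Hence $\delta\ge1/2$. ∎

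### B.2 Proof of Lemma 1

Expand $f$ in a Taylor series about $\xi$ and integrate over $\theta$. This gives
$$\mathbb E[f(W)\mid\xi]=\begin{cases}f(\xi)-b^2f''(\xi),&\xi>\ell,\\ f(\ell)-bf'(\ell),&\xi=\ell.\end{cases}$$
By Cauchy's estimates, the derivatives of $f$ are bounded on $[\ell,\infty)$. The function $\frac1{2b}e^{-|x-p|/b}(f-b^2f'')(x)$ has antiderivative $\frac12e^{(x-p)/b}(f-bf')$ on $[\ell,p]$, and antiderivative $-\frac12e^{(p-x)/b}(f+bf')$ on $[p,\infty)$. Its integral over $[\ell,\infty)$ is therefore
$$f(p)-\tfrac12e^{(\ell-p)/b}\big(f(\ell)-bf'(\ell)\big).$$
The atom $\mathbb P(\xi=\ell)=\frac12e^{(\ell-p)/b}$ cancels the second term. ∎

### B.3 Proof of Lemma 2

On the strip $|\operatorname{Im}y|<\gamma$, the principal square root makes $\varphi$ holomorphic, and $g(\varphi(y))=y$. We have
$$\operatorname{Im}g(\zeta)=\Big(1+\frac{\gamma^2}{4|\zeta|^2}\Big)\operatorname{Im}\zeta.\tag{10}$$
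A purely imaginary $\zeta$ has $|\operatorname{Im}g(\zeta)|\ge\gamma$, and $\varphi(0)>0$. Hence $\operatorname{Re}\varphi>0$ on the strip. By (10), $\operatorname{Im}\varphi(y)$ has the sign of $\operatorname{Im}y$ and no larger modulus.

Let a prime denote subtraction of $\kappa_j$, and put $y_j=g(w_j')$. Since $|w_j'|>3\gamma/4$ and $|\operatorname{Im}w_j|<\gamma/4$, equation (10) gives $|\operatorname{Im}y_j|<13\gamma/36<\gamma/2$. Consider
$$T(\tau)=\sum_j\big(\kappa_j+\varphi(y_j-\tau)\big)-1,\qquad|\operatorname{Im}\tau|\le\gamma/2 .$$
Its imaginary part is negative on the upper edge and positive on the lower edge. As $\operatorname{Re}\tau\to+\infty$, it tends uniformly to $\sum_j\kappa_j-1<0$. As $\operatorname{Re}\tau\to-\infty$, its real part tends uniformly to $+\infty$. On the boundary of every sufficiently long rectangle, the straight-line homotopy from $T(\tau)$ to $-\tau$ therefore avoids zero. By the argument principle, $T$ has exactly one zero, and it is simple. The implicit function theorem makes this zero holomorphic in $w$.

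The bounds on $z_j$ follow from the properties of $\varphi$. Together with $\sum_jz_j=1$, they show that $z$ is bounded.

Finally, subtract $g(p_j')$ from both sides of $g(z_j')=g(w_j')-\tau$ to get
$$(z_j-p_j)\Big(1+\frac{\gamma^2}{4z_j'p_j'}\Big)=(w_j-p_j)\Big(1+\frac{\gamma^2}{4w_j'p_j'}\Big)-\tau .$$
Multiply by $\overline{z_j-p_j}$, sum over $j$, and take real parts. The term containing $\tau$ vanishes. The second factor on the left has real part at least $1$. The one on the right has modulus at most $4/3$, because $p_j'\ge\gamma$. Thus $\|z-p\|^2\le\frac43\|z-p\|\,\|w-p\|$. ∎

### B.4 Proof of Theorem 2

*Properties of Algorithm 1, for any valid $\gamma$.* Adjacent databases change one row $i$ by at most $2/N_i$ in the $1$-norm. So $Z$ is a post-processing of an $\epsilon$-differentially private Laplace mechanism. Lemma 2 gives, on every database,
$$X\mathbf 1=\mathbf 1,\qquad Y\mathbf 1=0,\qquad X_{ij}>\eta_{ij}-\gamma,\qquad|Y_{ij}|<\gamma.\tag{11}$$

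Now let the database be admissible. A polynomial in the entries of $Z$ is a bounded holomorphic function of $W$. The projection fixes $P$, by the last inequality of Lemma 2. Applying Lemma 1 one coordinate at a time gives
$$\mathbb E[f(Z)]=f(P)\quad\text{for every polynomial }f\text{ in the entries.}\tag{12}$$

We have $|W_{ij}-P_{ij}|\le b_i(|\Lambda_{ij}|+2)$, where the $\Lambda_{ij}$ are independent Laplace variables of scale $1$. Since $\mathbb E(|\Lambda_{ij}|+2)^2=10$, Lemma 2 gives $\mathbb E\|Z_i-P_i\|^2\le\frac{160}9nb_i^2\le72n/(\epsilon N_i)^2$. By (12), $\mathbb E[(Z_{ij}-P_{ij})^2]=0$, so the real and imaginary parts contribute equally:
$$\mathbb E\|X_i-P_i\|^2=\mathbb E\|Y_i\|^2\le36n/(\epsilon N_i)^2.\tag{13}$$
Each $\|\Lambda_i\|^2$ has mean $2n$ and variance $20n$, so $\mathbb E\max_i\|\Lambda_i\|^2\le(2+\sqrt{20})n$. Consequently
$$\mathbb E\max_i\|Z_i-P_i\|_1\le\frac43\Big(\sqrt{2+\sqrt{20}}+2\Big)\frac{2n}{\epsilon N}\le\frac{12.2\,n}{\epsilon N}.\tag{14}$$

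*The released chain.* With $\gamma=\eta/2$, (11) shows that $\tilde P$ is positive and stochastic. Write the chain's distribution as a pair of row vectors $(u,v)$, and put $s=u+v$ and $d=u-v$. One step sends
$$s\mapsto sX-dY,\qquad d\mapsto sY+dX-2d\Gamma.$$
Starting from a row of $U$, we have $d=0$. If $d\mathbf 1=0$, then $d\Gamma=0$, and the next value of $d$ also sums to zero. So every step multiplies $s+\mathrm id$ by $Z$. Hence
$$U\tilde P^tV=\operatorname{Re}(Z^t).$$
Now (12) gives forecast-unbiasedness, and (13) gives (1).

Since $|d|\le s$ entrywise, every row of $Z^t$ has $1$-norm at most $\sqrt2$. Put $m_j=\min_iP_{ij}$. The matrix $P-\mathbf 1m^T$ is nonnegative with row sums $1-\beta(P)$. Thus $\|xP\|_1\le(1-\beta(P))\|x\|_1$ for every complex row vector with $x\mathbf 1=0$. The identity
$$Z^t-P^t=\sum_{l=0}^{t-1}Z^l(Z-P)P^{t-1-l}$$
then bounds the $1$-norm of every row of $Z^t-P^t$ by $\sqrt2\max_i\|Z_i-P_i\|_1/\beta(P)$. Halving this and using (14) gives (2). The same argument bounds $X^t-P^t$, since $X$ is stochastic. ∎

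### B.5 Proof of Theorem 3

*(ii) implies (i).* The flexible set is open and $K_H$ is compact. So, for some $\gamma_0\in(0,\eta/2]$, the set $K=\{X\in\mathbb S_n:X_{ij}\ge\eta_{ij}-\gamma_0\}$ consists of flexible matrices. Take $\rho,C_1$ from Lemma 5 and put $C_2=C_1/(3\rho^2)$. Choose $\gamma\le\gamma_0$ with $n\gamma\le\rho$ and $C_2n^2\gamma^2\le1$. When $\epsilon N>16/\gamma$, run Algorithm 1. By (11), we always have $X\in K$, $\|Y\|\le\rho$, and $q:=C_2\|Y\|^2\le1$.

For $F\in\mathcal F_+$, the polynomial $\zeta\mapsto F(X+\zeta Y)$ has real coefficients. Lemma 5 and Cauchy's estimates bound its $k$-th coefficient by $C_1F(X)(\|Y\|/2\rho)^k$. Only even powers contribute to its real part at $\zeta=\mathrm i$, so
$$|\operatorname{Re}F(Z)-F(X)|\le qF(X).$$
Therefore $F\mapsto\operatorname{Re}F(Z)-(1-q)F(X)$ is a positive linear functional on the subspace $\mathcal F$ of $C(\mathbb S_n)$. This subspace contains the constant $1$, on which the functional equals $q$. By the M. Riesz extension theorem and the Riesz representation theorem, there is a positive measure $\nu_Z$ on $\mathbb S_n$, of mass $q$, with
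$$(1-q)X^t+\int Q^t\,d\nu_Z(Q)=\operatorname{Re}(Z^t)\qquad(t\ge0).\tag{15}$$
The pairs $(Z,\nu)$ satisfying (15) form a closed set with nonempty weakly compact sections. The Kuratowski–Ryll-Nardzewski selection theorem lets us choose $\nu_Z$ measurably in $Z$.

Release $\tilde P$ drawn from $(1-q)\delta_X+\nu_Z$. This is a post-processing of $Z$, so it is $\epsilon$-differentially private. It is forecast-unbiased by (15) and (12). By (13),
$$\mathbb P(\tilde P\ne X)\le\mathbb E[q]\le36C_2n^2/(\epsilon N)^2.$$
The accuracy statement follows from the last sentence of B.4.

*(i) implies (ii).* Take all $N_i=N$ and $\epsilon=C/N$. From any admissible database, we can reach any other admissible count matrix by at most $nN$ changes. Each change moves a record from a surplus cell to a deficit cell in its row, which preserves admissibility. For $F\in\mathcal F_+$, group privacy and $\mathbb E[F(\tilde P)]=F(P)$ give
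$$F(P')\le e^{Cn}F(P'')\tag{16}$$
for any two admissible empirical matrices. Letting $N\to\infty$ extends (16) to all $P',P''\in K_H$. By adding small constants, it also extends to nonnegative uniform limits on $\mathbb S_n$ of functions in $\mathcal F$.

Suppose some $P'\in K_H$ lies outside $\mathcal O$. Then $n=2$ and it has an eigenvalue $\lambda\ne1$, or $n=3$ and it has an eigenvalue $\lambda\le-1/2$. Apply (16) to $\operatorname{tr}\phi_k$ from (9), and let $k\to\infty$. It follows that $\det(\lambda I-Q)=0$ on $K_H$. This set has nonempty interior in the real affine space $\{Q:Q\mathbf 1=\mathbf 1\}$, so the determinant vanishes on that whole space. Taking $Q=I$ gives a contradiction.

Hence $K_H\subset\mathcal O$. Suppose $h(P'')=0$ for some $P''\in K_H$. A minimizing sequence and (16) give a limit function $F$ that vanishes on $K_H$. Take $Q$ in the interior of $K_H$. The matrices $rQ+(1-r)J$, $0\le r\le1$, lie in $\mathcal O$, since their nontrivial eigenvalues are $r\lambda_k(Q)$. Along this segment $F$ is analytic and vanishes near $r=1$. Thus $F(J)=0$, a contradiction. ∎

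### B.6 Proof of Theorem 4

Put $m_j=\min_iP_{ij}$ and $\beta=\beta(P)$. The nontrivial eigenvalues of $P$ are eigenvalues of the nonnegative matrix $P-\mathbf 1m^T$. Hence
$$|\lambda_k(P)|\le1-\beta.\tag{17}$$
Each of (a)–(c) implies $P\in\mathcal O$. Only $n=3$ needs checking. There, a repeated eigenvalue exceeds $-1/2$ because $\operatorname{tr}P>0$, and (c) gives $|\lambda_k|<1/3$.

Suppose $h(P)=0$. A minimizing sequence gives a limit function $F(Q)=\sum_{k\ge2}a(\lambda_k(Q))$, as in (7), with $F(P)=0$. The function $a$ is not constant, since $F(J)=1$.

*Condition (a).* We show that $F(Q)>0$ for every $Q\in\mathcal O$ with a non-real or repeated eigenvalue $\lambda$. A suitable triangular form of $Q$ contains a $2\times2$ diagonal block with eigenvalues $\lambda,\bar\lambda$. A small change gives this block any nearby conjugate pair $x\pm\mathrm iy$. To see this, use
$$\begin{pmatrix}x&y\\-y&x\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}x&c\\-y^2/c&x\end{pmatrix},$$
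the latter for a real Jordan block with off-diagonal entry $c\ne0$. If $F(Q)=0$, then $\operatorname{Re}a$ has a local minimum at $\lambda$. So $a$ is constant on $\Omega$, a contradiction.

We may now assume that the eigenvalues of $P$ are real and distinct.

*Condition (b).* The value $F(P)$ is the average of the $n-1$ values $F(\lambda_kI+(1-\lambda_k)J)$. These matrices lie in $\mathcal O$ and have repeated eigenvalues. So $F(P)>0$, a contradiction.

*Condition (c).* By (17), two nontrivial eigenvalues $\lambda<\lambda'$ satisfy
$$s:=\lambda'-\lambda\le\frac{2(1-\beta)}{n-2}<\beta .$$
Rescale a real eigenvector for $\lambda$ and add a multiple of $\mathbf 1$, to obtain $x\in[0,1]^n$ with $x_i=1$ and $x_j=0$ for some $i,j$. The matrix
$$P'=P-\mathbf 1m^T+s\big(xe_i^T+(\mathbf 1-x)e_j^T\big)+(\beta-s)J$$
is positive and stochastic. Modulo $\mathbf 1$, it acts as $P+sx(e_i-e_j)^T$. This sends the eigenvalue $\lambda$ to $\lambda+s=\lambda'$ and leaves the others unchanged.

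The same construction for $\lambda'$, with $e_i$ and $e_j$ exchanged, gives a matrix $P''$ in which $\lambda'$ is replaced by $\lambda$. Both matrices lie in $\mathcal O$ and have repeated eigenvalues. Thus $2F(P)=F(P')+F(P'')>0$, a contradiction.

*A four-state exception.* We need two spectral facts.

First, let $\lambda,x,y$ be real, with $|\lambda|\le r$ and $|y|\le x\le r\le1$. Then
$$\frac12\begin{pmatrix}r+\lambda&r-\lambda&0&0\\ r-\lambda&r+\lambda&0&0\\ r-x&r-x&x+y&x-y\\ r-x&r-x&x-y&x+y\end{pmatrix}+(1-r)J\tag{18}$$
is stochastic with nontrivial eigenvalues $\lambda,x,y$. It is positive if $r<1$.

Second, if $Q\in\mathbb S_4$ has eigenvalue $-1$, its spectrum lies on the cross $\Sigma=[-1,1]\cup\mathrm i[-1,1]$. Indeed, $Q$ has a closed class of even period. The spectrum of this class contains $\pm1$ and at most two further points, and it is invariant under negation and conjugation. The remaining block is nonnegative and has size at most two, so its spectrum is real.

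Let $u$ be the function on $\Sigma$ that vanishes except for two linear dips of half-width $0.1$, with minima $u(-1/3)=-2$ and $u(2/3)=-1$. By Mergelyan's theorem, choose a real polynomial $a_0$ within $0.1$ of $u$ on $\Sigma$. Put $M=3\max_{|z|\le1}|a_0(z)|$ and $\psi_k(z)=(1+k(1-z))^{-1}$. On the closed unit disk, $\operatorname{Re}\psi_k\ge0$ and $|\psi_k|\le1$. Define
$$a_k(z)=a_0(z)+M\big(2\psi_k(z)-\psi_k(-z)\big)+k^{-1}\psi_{k^3}(-z).$$
Let $Q^{(k)}$ minimize $G_k(Q)=\sum_{j=2}^4a_k(\lambda_j(Q))$ over $\mathbb S_4$, and pass to a subsequence with $Q^{(k)}\to Q$. Comparing with the eigenvalues $(-1,2/3,-1/3)$ in (18) gives
$$\limsup_k G_k(Q^{(k)})\le-2.7-M.\tag{19}$$

If $-1$ were not an eigenvalue of $Q$, the lower limit would be at least $-M$. So it is an eigenvalue. We claim that the middle term of $a_k$ contributes at least $-M-o(1)$ to $G_k(Q^{(k)})$. This is clear if $-1$ is simple.

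Otherwise, nonnegativity of the trace forces the nontrivial eigenvalues of $Q^{(k)}$ to satisfy $\lambda_2,\lambda_3\to-1$ and $\lambda_4\to1$, with $\lambda_4$ real. Label them so that $s=\operatorname{Re}(1+\lambda_2)\ge\operatorname{Re}(1+\lambda_3)$. The trace also gives $1-\lambda_4\le2s$. Hence
$$2\psi_k(\lambda_4)\ge\frac1{1+ks}\ge|\psi_k(-\lambda_2)|,$$
which proves the claim.

Now (19) gives $\sum_ja_0(\lambda_j(Q))\le-2.7$, and so $\sum_ju(\lambda_j(Q))\le-2.4$. One nontrivial eigenvalue is $-1$, and the other two have sum $\operatorname{tr}Q\ge0$. There must therefore be one in each dip. For large $k$, the matrix $Q^{(k)}$ thus has real nontrivial eigenvalues $\lambda,x,y$, with $\lambda$ near $-1$ and $0<-y<x<1$.

Since $a_k'(-1)=-k^2+O(k)<0$, we cannot have $\lambda=-1$: increasing $\lambda$ in (18) would decrease $G_k$. So (18), with $r<1$, gives a positive matrix $P$ that minimizes $G_k$. Also $G_k(J)\to3a_0(0)\ge-0.3$, so $G_k(J)>G_k(P)$ for large $k$. Fix such a $k$ and approximate $a_k$ uniformly on the closed disk by its Taylor polynomials. Subtracting the minima of the resulting trace functions, and normalizing them at $J$, shows that $h(P)=0$. ∎

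### B.7 Proofs of Corollaries 1 and 2

Every $P\in K_H$ has $\beta(P)\ge n\eta$, so $\eta>2/n^2$ gives condition (c) of Theorem 4. If all $P_{ii}\ge1/2$, Gershgorin's theorem makes every real eigenvalue nonnegative, which gives (b).

For $n=3$ and $\eta>1/6$, (17) gives $|\lambda_k|<1/2$, so (b) holds. For a constant floor $\eta\le1/6$, the set $K_H$ contains $(J+\sigma)/2$ with $\sigma$ a transposition. This matrix has eigenvalue $-1/2$. For $n=4$ and a small constant floor, $K_H$ contains the exception from Theorem 4. Theorem 3 now gives Corollary 1.

For Corollary 2, use three states with label $n$ and one state with each other label. Since $UV=I$, the matrix $\hat Z=VZU$ satisfies $U\hat Z^tV=Z^t$. By (11), its real part lies in the compact set
$$\{VXU:X\in\mathbb S_n,\ X_{ij}\ge\eta/2\}\subset\mathbb S_{n+2}.$$
These matrices are positive and have rank at most $n$. So $0$ is a repeated eigenvalue, and they are flexible by Theorem 4(a). Also $\|VYU\|\le\sqrt3\|Y\|$. The construction in the first half of B.5 therefore applies to $\hat Z$, for a small enough $\gamma$. It gives $\mathbb E[U\tilde P^tV]=\mathbb E[\operatorname{Re}(Z^t)]=P^t$, and the forecasts equal $X^t$ except with probability $O((\epsilon N)^{-2})$. ∎

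### B.8 Proof of Theorem 5

Choose $r$ so that every stochastic matrix within $2r$ of $P_0$ exceeds $H$ and has one real eigenvalue in each of $n$ fixed disjoint closed intervals. Let $\|P-P_0\|\le r$, and let $\chi$ be the characteristic polynomial of $P$. If $Q\in\mathbb S_n$ and $\|Q-P\|\le r$, matching eigenvalues by interval gives
$$\operatorname{tr}\big(\chi(Q)^2\big)\ge c_1\sum_k\big(\lambda_k(Q)-\lambda_k(P)\big)^2\ge\frac{c_1}n(\operatorname{tr}Q-\operatorname{tr}P)^2,$$
where $c_1>0$ depends only on the intervals. The first and last expressions are bounded uniformly over $P,Q\in\mathbb S_n$. By forecast-unbiasedness and the Cayley–Hamilton theorem,
$$0=\mathbb E\operatorname{tr}\big(\chi(\tilde P)^2\big)\ge\frac{c_1}n\operatorname{Var}(\operatorname{tr}\tilde P)-C_3\,\mathbb P\big(\|\tilde P-P\|>r\big)$$
for a constant $C_3$. For large $N$, there is an adjacent admissible database whose transition matrix has trace $\operatorname{tr}P+1/N$. By (3) and $e^\epsilon-1\le2\epsilon$, we get $\operatorname{Var}(\operatorname{tr}\tilde P)\ge(2\epsilon N)^{-2}$. The theorem follows with $c=c_1/(4nC_3)$. ∎
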